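# One Silo Plus Averaging: A Universal Distributed Learning Scheme for Data Silos

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed kernel methods let data silos match the accuracy of pooled data by averaging coefficients in a common basis. We determine, up to polynomial factors, what else private collaboration can achieve. Take any differentially private scheme among $m$ silos with $n$ records each, with arbitrary messages and arbitrarily many rounds. We prove that if $m$ is polynomial in $n$, then its whole transcript can be simulated from $n^{1+\xi}$ records in one place and polynomially many approximate averages of functions of a single record, for any fixed $\xi>0$. Conversely, anything that can be done with $n-1$ records and such averages can be done by polynomially many silos that each release one private bit. These results hold for every learning task, provided the data distribution has polynomially bounded $\chi^2$-divergence from a known reference. They apply in particular to regression over any bounded function class with a known input distribution. For Barron classes we also find the minimax rate of private collaboration up to logarithms. In dimension $d$, only about $N^{1/d}$ silos can share $N$ records without losing the pooled rate.

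## 1. Introduction

Hospitals, banks and online platforms often hold records of the same kind that they are not allowed to pool. Such data silos may still exchange messages, as long as the messages reveal little about individual records. The basic question is how much of the value of the pooled data can be recovered in this way.

For kernel methods the answer is encouraging. Averaging local kernel ridge regression estimators attains the pooled rate when there are not too many machines (Zhang et al., 2015; Lin et al., 2017). Wang et al. (2023) turned this into an adaptive scheme for data silos, AdaDKRR, in which machines exchange and average coefficients in a common basis. Under their assumptions no scheme has a better rate.

That optimality concerns targets in a reproducing kernel Hilbert space, where a linear estimator is already optimal. Many learning problems instead require finding the right features. For these, federated learning uses many rounds of nonlinear updates, in the hope that the silos can find together what none of them can find alone. This leads to the following problem.

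**Problem 1.** *What can data silos learn together while protecting their records? In particular, can elaborate collaboration achieve more than local learning combined with averaging?*

We answer this for all learning tasks at once, up to polynomial factors. The idea is to construct a synthetic data distribution that a given private scheme cannot distinguish from the true one. The construction uses only a slightly enlarged silo and averaged coefficients. Our contributions are as follows.

- *Universality.* One silo of size $n^{1+\xi}$, helped by polynomially many averages, can simulate polynomially many private silos of size $n$ (Theorem 1). A converse holds (Theorem 2). So the silo size that a task requires is, up to an arbitrarily small loss in the exponent, the number of raw records needed to supplement averaging. This extends the equivalence between local privacy and statistical queries (Kasiviswanathan et al., 2011) from silos with one record to silos of any size.
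- *Stronger privacy.* A scheme that protects single records can be converted into one that protects entire silos and uses one bit from each. This takes polynomially more silos of the same size (Theorem 2).
- *Sharp rates.* For Barron classes we determine the minimax rate over all interactive private schemes (Theorem 3). It is attained by one round of coefficient averaging together with the learner's own data.

Section 2 gives the model, the difficulties and related work. Section 3 describes the simulation, Section 4 states the results, and Section 5 gives two examples. The main proofs are in the Appendix.

## 2. Challenges, Our Approach, and Related Work

Records lie in a standard Borel space $\mathcal Z$ with a known probability measure $\nu$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$, and identify distributions with their $\nu$-densities. For $\Lambda\ge2$, let $\mathcal P_\Lambda$ be the closed convex set of densities $p$ with $\|p\|\le\Lambda$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

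Local machine $j$ holds $D_j\in\mathcal Z^n$ for $1\le j\le m$. The global machine holds its own data $D_0\in\mathcal Z^n$. All records are drawn independently from an unknown $p$. Smaller silos are covered because a machine may ignore records. We set $N=mn$.

**Definition 1.** In an *$(m,n,\varepsilon,\delta)$-scheme*, the machines share a random seed and take turns posting finite bit strings. The seed and earlier messages determine who speaks next and when to stop. A message may also depend on the speaker's data and private coins. The conversation ends almost surely on every input. The output is computed from the seed, $D_0$ and the transcript $\Pi$.

For every fixed seed and $D_0$, we require differential privacy:
$$\Pr[\Pi\in A\mid D_1,\dots,D_m]\le e^\varepsilon\Pr[\Pi\in A\mid D_1',\dots,D_m']+\delta$$
for every set $A$, whenever the two inputs differ in one record.

There is no limit on rounds, message length or computation.

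**Definition 2.** An *$(M,Q)$-averaging learner* receives $M$ independent records from $p$. It adaptively chooses at most $Q$ functions $\phi:\mathcal Z\to[-1,1]$, and for each receives a number within $1/Q$ of $\langle\phi,p\rangle$. Such answers are called *valid*. The learner's guarantees must hold for all valid answers.

These averages are the statistical queries of Kearns (1998). More generally, an *$n$-wise query* with tolerance $\tau$ returns the $p^{\otimes n}$-mean of a function $\phi:\mathcal Z^n\to[-1,1]$ to within $\tau$.

### 2.1 Challenges and road map

There are three obstacles to simulating a scheme by an averaging learner.

First, a private message can reveal a great deal about a silo as a whole. Even when $\delta=0$, its likelihood can change by a factor $e^{n\varepsilon}$ with the silo's data, and the classical simulation of local privacy pays this factor. We instead change one record at a time. If the scheme distinguishes the truth from a synthetic distribution, this produces a direction in which to correct the synthetic distribution.

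Second, that direction is the mean of a function of $n$ records, and we need it to polynomial accuracy. With $\kappa n$ records, even the best unbiased estimator can have error of order $\kappa^{-1/2}$. We replace up to $K$ of its arguments by integrals against $p$ and extrapolate. The error falls to $(4/\kappa)^{(K+1)/2}$. The remaining $K$-fold integral can be computed from averages of the leading eigenfunctions of a kernel built from the sample.

Third, the same small sample must serve polynomially many adaptive steps. Since each answer is very accurate, rounding it to a randomly shifted grid makes it independent of the sample, except on an event of small probability.

### 2.2 Related work

Work on distributed kernel regression has enlarged the admissible number of machines (Lin et al., 2020) and made parameter selection adaptive (Wang et al., 2023; Lin, 2024). There, privacy means that raw data are not transmitted. Under differential privacy, federated minimax rates are known for particular models. These include one-round regression over Besov balls with integrability index at least two (Cai et al., 2024) and several parametric problems (Li et al., 2024; Auddy et al., 2026). Kent et al. (2024) found that sparse mean estimation under user-level privacy has a phase transition in the local sample size.

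The closest general results are the following. Kasiviswanathan et al. (2011) treat $n=1$. Feldman and Ghazi (2017) note that this implies an equivalence between $n$-wise queries and schemes that protect entire silos. They also reduce $n$-wise queries to averages when density ratios are bounded, at a cost exponential in $n$. For record-level privacy this route incurs two exponential losses. We remove the first outright, and the second by supplying $n^{1+\xi}$ raw records.

Averaging learners resemble the hybrid model of a small curator plus local randomizers (Avent et al., 2017). Beimel et al. (2019) showed that this model can be stronger than either of its parts. To our knowledge, it was not known to capture collaboration among many silos.

We use several known techniques:

- Jayram's (2009) Hellinger inequality, as applied to estimation by Braverman et al. (2016) and Duchi and Rogers (2019);
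- approximation of $(\varepsilon,\delta)$-private randomizers by pure ones (Cheu et al., 2019);
- iterative construction of indistinguishable distributions (Trevisan et al., 2009; Hardt and Rothblum, 2010; Feldman, 2017);
- randomized rounding for reproducibility (Impagliazzo et al., 2022).

Our extrapolation rests on Hoeffding's (1948) decomposition and is related to higher-order influence functions (Robins et al., 2008).

## 3. Simulation by One Silo and Averaging

Fix a scheme, its seed, $D_0$, and a point $z_0\in\mathcal Z$. Given a density $q$ and records $X=(X_1,\dots,X_{n-1})$, define a random *test function* $r_q(X)$ as follows.

Choose a machine $j\le m$ and a position $k\le n$ uniformly. Put $X_1,\dots,X_{k-1}$ in the first $k-1$ positions of $D_j$ and leave position $k$ open. Fill all other positions of $D_1,\dots,D_m$ with independent draws from $q$. Let $R(\pi\mid z)$ be the probability of transcript $\pi$ when $z$ occupies the open position. Let $\ell_\pi(z)$ be $R(\pi\mid z)/R(\pi\mid z_0)$ clipped to $[e^{-\varepsilon},e^\varepsilon]$. Draw $\pi\sim R(\cdot\mid z_0)$ and set
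$$r_q(X)=\frac{\ell_\pi-1}{e^\varepsilon-1}:\mathcal Z\to[-1,1].\tag{1}$$

Fewer than $n$ real records enter this construction, whatever $m$ is. For $X\sim p^{\otimes(n-1)}$, define
$$\Delta(p,q)=E\langle r_q(X),p-q\rangle^2,\qquad v_q=\tfrac12E\big[\langle r_q(X),p-q\rangle\, r_q(X)\big].\tag{2}$$

**Algorithm 1.** *Input:* a scheme, $D_0$, a sample $S$ of $\kappa n$ further records, and access to averages. Draw the seed and start from $q=1$.

1. *Projection.* Reduce the estimation of $v_q$ to scalar $n$-wise queries by a random projection (Lemma 3).
2. *Local processing.* For each query, use $S$ to build a function $\psi_S$ of $K$ records whose mean is nearly the desired answer (Lemma 4).
3. *Basis generation.* Form the kernel $\int\psi_S(z,w)\psi_S(z',w)\,d\nu^{K-1}(w)$ and take its leading eigenfunctions.
4. *Averaging.* Request their averages, compute the mean of $\psi_S$ (Lemma 5), and round it to a randomly shifted grid.
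5. *Update.* If the resulting estimate $\hat v$ of $v_q$ is large, replace $q$ by the projection of $q+\hat v$ onto $\mathcal P_\Lambda$ and return to Step 1.
6. *Synthesis.* Otherwise draw $D_1,\dots,D_m$ from $q$ and run the scheme.

The parameters are specified in the Appendix.

## 4. Theoretical Verifications

### 4.1 Universality of one silo plus averaging

**Assumption 1.** The data density $p$ belongs to $\mathcal P_\Lambda$.

For binary outputs and a known input distribution, this holds with $\Lambda=2$ in every dimension and for every target. An unknown input distribution is also allowed if its density has bounded $L^2$ norm relative to a known one.

**Theorem 1.** *Let $\varepsilon>0$, $0<\beta\le1/2$ and $\delta\le\beta^2/(1200mn^2)$. Let $\kappa\ge16$ be an integer, and put $W=mn\Lambda e^\varepsilon/\beta$. For every $(m,n,\varepsilon,\delta)$-scheme there is a $((\kappa+1)n,Q)$-averaging learner with*
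$$Q\le W^{C(1+\log W/\log\kappa)}\tag{3}$$
*that has the following property. Under Assumption 1 and for any valid answers, its output is within total variation distance $\beta$ of the joint law of the seed, $D_0$ and $\Pi$.*

If $W\le n^A$ and $\kappa\ge n^\xi$ with $\xi\le1$, then $Q\le n^{CA^2/\xi}$. With $\kappa=16$, seventeen silos' worth of data and quasi-polynomially many averages suffice. These bounds depend on neither the size of $\mathcal Z$, nor a hypothesis class, nor the length of the conversation.

For the converse, call a scheme *one-bit $\varepsilon$-private* if it has three properties. Each local machine posts a single bit. The privacy inequality holds with $\delta=0$ even when an entire $D_j$ is replaced. Finally, $D_0$ is used only after the conversation.

**Theorem 2.** *Let $0<\varepsilon'\le1$ and $0<\beta\le1/2$. Under Assumption 1, the following hold with silos of size $n$.*

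*(a) For every $(n-1,Q)$-averaging learner there is a one-bit $\varepsilon'$-private scheme with at most $(nQ\Lambda/(\varepsilon'\beta))^C$ machines, after which the global machine can run that learner on its own records. With probability at least $1-\beta$, all answers it uses are valid.*

*(b) Every scheme as in Theorem 1 that uses $D_0$ only after the conversation can be simulated, within total variation distance $\beta$, by a one-bit $\varepsilon'$-private scheme with at most $(W/\varepsilon')^C$ machines.*

We now specialize to regression with $|y|\le1$ and a known input distribution $\rho_X$. (The main theorem of Wang et al. (2023) likewise assumes bounded outputs and uniform inputs.) Let $f_\rho(x)=E[y\mid x]$, and let $\|\cdot\|_\rho$ be the norm of $L^2(\rho_X)$. For a class $\mathcal F$, consider
$$\inf_{\hat f}\ \sup_{\rho:\,f_\rho\in\mathcal F}E\|\hat f-f_\rho\|_\rho^2.$$
Denote it by $\mathcal R(m,n,\varepsilon,\delta)$ when the infimum is over schemes, and by $\mathcal R^{\rm av}(M,Q)$ when it is over averaging learners.

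**Corollary 1.** *Let $\mathcal F$ be any class of functions bounded by one. With the parameters of Theorem 1 and $\Lambda=2$,*
$$\mathcal R(m,n,\varepsilon,\delta)\ge\mathcal R^{\rm av}((\kappa+1)n,Q)-4\beta.$$
*Conversely, for every $Q$, every $\varepsilon\le1$ and every $m\ge(nQ/(\varepsilon\beta))^C$,*
$$\mathcal R(m,n,\varepsilon,0)\le\mathcal R^{\rm av}(n-1,Q)+4\beta.$$

These results have three restrictions.

- They concern information. Algorithm 1 need not be computationally efficient.
- All messages are visible to the global machine, so secure aggregation and other cryptographic tools are outside the model.
- The overhead is polynomial, so they are informative mainly in high dimension. In fixed dimension a finer analysis is needed, which we give next for one family of classes.

### 4.2 Minimax rates for Barron classes

Let $(e_k)_{k\ge1}$ be orthonormal in $L^2(\rho_X)$ with $|e_k|\le\sqrt2$, and let
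$$\mathcal B_\alpha=\Big\{\sum_k\theta_ke_k:\ \sum_kk^\alpha|\theta_k|\le\tfrac14\Big\}.$$
For the trigonometric basis of $[0,1]^d$ ordered by frequency and $\alpha=s/d$, this is, up to constants, a ball in the periodic spectral Barron space of order $s$. The case $s=1$ is the classical model for two-layer networks (Barron, 1993).

**Theorem 3.** *Let $\mathcal F=\mathcal B_\alpha$ with $0<\alpha\le1/2$, and let $m^{-1/2}\le\varepsilon\le1$. Put*
$$\Psi=N^{-\frac{1+2\alpha}{2+2\alpha}}+\min\Big\{(N\varepsilon^2)^{-\alpha}n^{-1/2},\ (nN\varepsilon^2)^{-\frac{2\alpha}{1+2\alpha}}\Big\}.$$
*For all sufficiently large $N$,*
$$c\,\Psi/\log N\le\mathcal R(m,n,\varepsilon,N^{-3})\le C\,\Psi\log^4N,$$
*where $c,C$ depend only on $\alpha$. The upper bound uses only $D_0$ and one round of averaging noisy coefficients in the basis $(e_k)$.*

The first term of $\Psi$ is the pooled rate. Take $\varepsilon=1$ and $\alpha\le1/5$. Then, up to logarithms, the pooled rate is attainable exactly when
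$$m\lesssim N^{\alpha(1+2\alpha)/(1+\alpha)},$$
which is about $N^{s/d}$ for large $d$. Beyond that point, and as long as $n\ge N^{2\alpha}$, the risk is $n^{-1/2-s/d}\,m^{-s/d}$. Enlarging the silos therefore helps at a dimension-free rate, while adding silos suffers from the curse of dimensionality. For the Besov balls of Cai et al. (2024), in contrast, $m$ may be as large as the inverse of the pooled risk.

## 5. Two Examples

**Finding a hidden feature.** Let $g_1,\dots,g_J$ be orthonormal functions with values $\pm1$, such as the $2^d$ parities. Let $y=\pm1$ and $f_\rho=ag_i$, where $0<a\le1$. One silo with $Ca^{-2}\log J$ records finds $i$ on its own. We claim that if $n\le a^{-2}(\log J)/70$ and $\delta\le1/(20000mn^2)$, then any scheme that finds $i$ with probability $3/4$ satisfies
$$8mne^\varepsilon\ge\exp\big(c\sqrt{\log J}\big).$$

Apply Theorem 1 with $\kappa=16$, $\Lambda=2$ and $\beta=1/4$. Consider the run of the resulting learner in which each $\phi$ is answered by $\langle\phi,1\rangle$. By Bessel's inequality, each answer is invalid for at most $Q^2$ indices. These indices and the output form a list of size at most $Q^3+1$, determined by $17n$ records and the learner's coins.

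The list contains $i$ with probability at least $1/2$, since otherwise the learner would fail against valid answers. Each record carries information at most $a^2$ about a uniform $i$. Fano's inequality gives $\log(J/(Q^3+1))\le34na^2+2\log2$. Since $\log Q\le C\log^2W$, the claim follows.

**Assumption 1 cannot be dropped.** This example adapts the algebraic separations of Feldman and Ghazi (2017). Let $\mathcal Z=\{1,\dots,T\}\times\mathbb F_P^2$ for a large prime $P$. We test the uniform distribution against records $(t,x,g_t(x))$. Here $(t,x)$ is uniform and $g_1,\dots,g_T$ are independent uniform polynomials of degree at most two.

Consider the event that four records share $t$ and lie on the graph of one such polynomial. It has probability $T^{-3}$ in the second case and at most $7T^{-3}/P$ in the first. So $CT^6$ one-bit $1$-private machines with $n=4$ solve the problem.

A sample of size $o(\sqrt T)$ has no repeated $t$ with probability $1-o(1)$, and it then has the same law in both cases. Given such a sample, the unobserved values $g_t(x)$ are uniform and pairwise independent. Hence the average of any function bounded by one differs from its uniform average by $O(1/P)$ in mean square. For fixed $Q$ and $P\to\infty$, the uniform averages are valid answers with probability tending to one, and the learner fails. So $Q$ must depend on $\Lambda$, which here is $\sqrt P$.

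## 6. Conclusion

Under Assumption 1, and up to polynomial factors, private collaboration among data silos has the power of one slightly larger silo together with averaging. Interaction and long messages do not change this. For Barron classes the same description holds up to logarithms, and it shows that the guarantees of distributed kernel regression do not extend to these classes. It remains open whether $O(n)$ records and polynomially many averages always suffice in Theorem 1.

## References

- J. Acharya, C. Canonne, Z. Sun, H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. NeurIPS, 2023.
- A. Auddy, X. Peng, S. Paul. Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656, 2026.
- B. Avent, A. Korolova, D. Zeber, T. Hovden, B. Livshits. BLENDER: Enabling local search with a hybrid differential privacy model. USENIX Security, 2017.
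- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inform. Theory, 1993.
- A. Beimel, A. Korolova, K. Nissim, O. Sheffet, U. Stemmer. The power of synergy in differential privacy: Combining a small curator with local randomizers. arXiv:1912.08951, 2019.
- M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
- T. Cai, A. Chakraborty, L. Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv:2406.06755, 2024.
- A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT, 2019.
- D. Donoho, I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. Biometrika, 1994.
- J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.
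- C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- V. Feldman. A general characterization of the statistical query complexity. COLT, 2017.
- V. Feldman, B. Ghazi. On the power of learning from $k$-wise queries. arXiv:1703.00066, 2017.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. Ann. Math. Statist., 1948.
- R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC, 2022.
- T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. RANDOM, 2009.
- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.
- A. Kent, T. Berrett, Y. Yu. Rate optimality and phase transition for user-level local differential privacy. arXiv preprint, 2024.
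- M. Li, Y. Tian, Y. Feng, Y. Yu. Federated transfer learning with differential privacy. arXiv:2403.11343, 2024.
- S.-B. Lin. Lepskii principle for distributed kernel ridge regression. arXiv:2409.05070, 2024.
- S.-B. Lin, X. Guo, D.-X. Zhou. Distributed learning with regularized least squares. JMLR, 2017.
- S.-B. Lin, D. Wang, D.-X. Zhou. Distributed kernel ridge regression with communications. JMLR, 2020.
- J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections, 2008.
- L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.
- D. Wang, X. Liu, S.-B. Lin, D.-X. Zhou. Adaptive distributed kernel ridge regression: A feasible distributed learning scheme for data silos. arXiv:2309.04236, 2023.
- Y. Zhang, J. Duchi, M. Wainwright. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. JMLR, 2015.

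## Appendix: Proofs

The proof of Theorem 1 has three steps: comparing transcripts, constructing the synthetic distribution, and answering $n$-wise queries. Theorem 3 uses only the first.

For finite measures, write $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. We use the following standard facts. The distance $H$ is a metric, and $H^2$ is jointly convex and at most the $L^1$ distance. For probability measures, $H^2$ is subadditive over products, satisfies data processing, and $\mathrm{TV}\le H$.

### A.1 Comparing transcripts

Fix the seed and $D_0$. Let $\Pi_p$ be the law of the transcript when all local records are drawn from $p$.

**Proposition 1.** *For all densities $p,q$, with $c_\varepsilon=e^\varepsilon(e^\varepsilon-1)^2/2$,*
$$H^2(\Pi_p,\Pi_q)\le4mn^2\big(c_\varepsilon\Delta(p,q)+16\delta\big).$$

We need two lemmas. For $A\subseteq\{1,\dots,m\}$, let $P_A$ be the law of the transcript when machines in $A$ draw from $p$ and the others draw from $q$. The first lemma is due to Jayram (2009), and we include its proof.

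**Lemma 1.** $H^2(\Pi_p,\Pi_q)\le4\sum_jH^2(P_{\{j\}},P_\emptyset)$.

*Proof.* The probability of a transcript is a product over machines. The $j$th factor is the probability that machine $j$ responds consistently with that transcript. Hence $P_AP_B=P_{A\cup B}P_\emptyset$ pointwise for disjoint $A,B$, and so $H(P_A,P_B)=H(P_{A\cup B},P_\emptyset)$.

Take disjoint sets $A_1,\dots,A_k$ with $k$ even. Any vectors in a Hilbert space satisfy $\sum_{i<j}\|u_i-u_j\|^2\le k\sum_i\|u_i-u\|^2$. Therefore
$$\sum_{i<j}H^2(P_{A_i\cup A_j},P_\emptyset)\le k\sum_iH^2(P_{A_i},P_\emptyset).$$
A uniform perfect matching contains each pair with probability $1/(k-1)$. So the sets can be merged in pairs while increasing $\sum_iH^2(P_{A_i},P_\emptyset)$ by a factor of at most $k/(k-1)$.

Start with the singletons, padded by empty sets to a power of two, and merge repeatedly. The total factor is at most $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. ∎

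**Lemma 2.** *Fix all records except the open one, and let $R$ be the channel of Section 3. Let $r$ be the function (1), with $\pi\sim R(\cdot\mid z_0)$. The output laws $Rp$ and $Rq$ satisfy*
$$H^2(Rp,Rq)\le c_\varepsilon E\langle r,p-q\rangle^2+16\delta.$$

*Proof.* Write $R_z=R(\cdot\mid z)$ and $R_0=R_{z_0}$, and put $\ell_\pi=1$ when $R_0(\pi)=0$. Privacy gives
$$\sum_\pi|R_z(\pi)-R_0(\pi)\ell_\pi(z)|=\sum_\pi(R_z-e^\varepsilon R_0)_+(\pi)+\sum_\pi(e^{-\varepsilon}R_0-R_z)_+(\pi)\le2\delta.$$
So the measure $\tilde Rp(\pi)=R_0(\pi)\langle\ell_\pi,p\rangle$ satisfies $H^2(Rp,\tilde Rp)\le2\delta$, and likewise for $q$. Since $\ell_\pi\ge e^{-\varepsilon}$ and $\langle1,p-q\rangle=0$,
$$H^2(\tilde Rp,\tilde Rq)\le\frac{e^\varepsilon}4E\langle\ell_\pi-1,p-q\rangle^2=\frac{c_\varepsilon}2E\langle r,p-q\rangle^2.$$
Now square the inequality $H(Rp,Rq)\le H(\tilde Rp,\tilde Rq)+2\sqrt{2\delta}$. ∎

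*Proof of Proposition 1.* Pass from $P_\emptyset$ to $P_{\{j\}}$ by changing the records of machine $j$ from $q$ to $p$, one at a time. By the triangle and Cauchy–Schwarz inequalities, $H^2(P_{\{j\}},P_\emptyset)$ is at most $n$ times the sum of the $n$ squared distances.

At step $k$, the other records have exactly the law used in (1) for the pair $(j,k)$. Condition on them by joint convexity and apply Lemma 2. Summing over $j$ and $k$ and applying Lemma 1 gives the claim. ∎

### A.2 Constructing the synthetic distribution

In this subsection, $r_q(X)$ may be any random $[-1,1]$-valued function generated from $q$ and $X\in\mathcal Z^{n-1}$. The quantities $\Delta$ and $v_q$ are defined by (2).

**Proposition 2.** *Let $0<\gamma,\beta\le1/2$. There is an algorithm making $T$ adaptive $n$-wise queries of tolerance $\tau$, with $T,1/\tau\le(n\Lambda/(\gamma\beta))^C$, that has the following property. For every $p\in\mathcal P_\Lambda$, with probability at least $1-\beta$, it returns $q\in\mathcal P_\Lambda$ with $\Delta(p,q)\le\gamma$.*

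The following lemma removes any dependence on the dimension of $L^2(\nu)$.

**Lemma 3.** *Let $\Phi:\mathcal Z^n\to L^2(\nu)$ satisfy $\|\Phi\|\le1$, and let $F(p)$ be its $p^{\otimes n}$-mean. Let $0<\eta,\beta\le1/2$. For every $p\in\mathcal P_\Lambda$, one can estimate $F(p)$ within $\eta$, with probability at least $1-\beta$, by $n$-wise queries. Their number and inverse tolerance are at most $(n\Lambda/(\eta\beta))^C$.*

*Proof.* Put $u=\eta/14$ and $b=\lceil2/u^2\rceil$.

We first bound the entropy of $F(\mathcal P_\Lambda)$. Suppose the points $F(p_i)$ are pairwise more than $2u$ apart. Let $A_i\subseteq\mathcal Z^{nb}$ be the event that the average of $\Phi$ over $b$ blocks lies within $u$ of $F(p_i)$. These events are disjoint. Chebyshev's inequality and Cauchy–Schwarz give
$$\tfrac12\le p_i^{\otimes nb}(A_i)\le\Lambda^{nb}\,\nu^{nb}(A_i)^{1/2}.$$
So there are at most $4\Lambda^{2nb}$ such points, and $F(\mathcal P_\Lambda)$ has a $2u$-net $\mathcal N$ of at most that size.

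Let $V=\operatorname{span}\mathcal N$, and let $F'$ be the projection of $F(p)$ onto $V$. Then $\|F(p)-F'\|\le2u$, and $\|F'-w^*\|\le2u$ for some $w^*\in\mathcal N$.

Draw independent standard Gaussian vectors $g_1,\dots,g_k$ in $V$, where $k=\lceil C\log(|\mathcal N|/\beta)\rceil$. Put $Gw=k^{-1/2}(\langle g_i,w\rangle)_{i\le k}$. By the $\chi^2$ tail bound and a union bound, with probability at least $1-\beta/2$,
$$\tfrac12\|F'-w\|\le|G(F'-w)|\le2\|F'-w\|\qquad\text{for all }w\in\mathcal N.$$

Let $L^2=24/(\beta u^2)$. For each $i$, query $\langle g_i,\Phi\rangle/L$, clipped to $[-1,1]$, with tolerance $u/(2L)$. Multiply the answers by $L/\sqrt k$ to obtain $y\in\mathbb R^k$.

Since $(|x|-L)_+\le x^2/L$, clipping $\langle g_i,\Phi\rangle$ at $\pm L$ causes a bias whose mean square over $g_i$ is at most $3/L^2$. By Markov's inequality, the average of the $k$ squared biases is at most $u^2/4$ with probability at least $1-\beta/2$. In that case $|y-GF'|\le u$.

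Return a point $\hat w\in\mathcal N$ minimizing $|Gw-y|$. On both events,
$$|G(\hat w-F')|\le|G(w^*-F')|+2u\le6u.$$
Hence $\|\hat w-F(p)\|\le12u+2u=\eta$. ∎

*Proof of Proposition 2.* The vector $v_q$ is the $p^{\otimes n}$-mean of
$$\Phi_q(X,z)=\tfrac12E\big[(r(z)-\langle r,q\rangle)\,r\ \big|\ X\big],\qquad r=r_q(X).$$
This function is known to the algorithm and has norm at most one. By (2) and Jensen's inequality,
$$2\|v_q\|^2\le\tfrac12\Delta(p,q)=\langle v_q,p-q\rangle\le2\Lambda\|v_q\|.\tag{4}$$

Put $a=\gamma/(8\Lambda)$, $\eta=a^2/(16\Lambda)$ and $I=\lceil\Lambda^2/a^2\rceil$. Start from $q=1$ and run at most $I$ rounds. In each round, use Lemma 3 with failure probability $\beta/I$ to find $\hat v$ with $\|\hat v-v_q\|\le\eta$. Suppose that no round fails.

If $\|\hat v\|\le a$, stop. By (4), $\Delta(p,q)\le4\Lambda(a+\eta)\le\gamma$.

Otherwise $\|v_q\|\ge\frac34\|\hat v\|$, and (4) gives
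$$\langle\hat v,p-q\rangle\ge\tfrac98\|\hat v\|^2-2\Lambda\eta\ge\|\hat v\|^2.$$
Replace $q$ by the projection $q'$ of $q+\hat v$ onto $\mathcal P_\Lambda$. Then
$$\|p-q'\|^2\le\|p-q-\hat v\|^2\le\|p-q\|^2-a^2.$$
Since $\|p-1\|^2<\Lambda^2$, the algorithm stops within $I$ rounds. ∎

### A.3 Answering $n$-wise queries with one sample and averages

**Proposition 3.** *Consider an algorithm making $T$ adaptive $n$-wise queries of tolerance $\tau\le1$. Let $\kappa\ge16$ and $0<\beta\le1/2$, and put*
$$\zeta=\frac{\beta\tau}{4T},\qquad K=\min\Big\{n,\Big\lceil\frac{4\log(1/\zeta)}{\log\kappa}\Big\rceil\Big\},\qquad Q=\big\lceil TK^2(6n\Lambda)^{2K}\zeta^{-2}\big\rceil.$$
*There is a $(\kappa n,Q)$-averaging learner with the following property. For every $p\in\mathcal P_\Lambda$, with probability at least $1-\beta$, its execution coincides with an execution of the algorithm in which all queries are answered within tolerance.*

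The main step is the following extrapolation lemma.

**Lemma 4.** *Let $\phi:\mathcal Z^n\to[-1,1]$ have $p^{\otimes n}$-mean $\theta$, and let $1\le K\le n$. From a sample $S=(Z_1,\dots,Z_M)$ with $M=\kappa n$, one can construct a symmetric function $\psi_S$ on $\mathcal Z^K$ such that $|\psi_S|\le(3n)^K$ and*
$$E_S\Big(\int\psi_S\,dp^{\otimes K}-\theta\Big)^2\le(4/\kappa)^{K+1}.$$
*The error is zero if $K=n$.*

*Proof.* We may assume that $\phi$ is symmetric. Let $U_k(w_1,\dots,w_k)$ be the average of $\phi(w_1,\dots,w_k,Z_I)$ over all $I\subseteq\{1,\dots,M\}$ of size $n-k$. Let $\psi_S$ be the symmetrization of
$$\sum_{i=0}^K\binom ni\sum_{k=0}^i(-1)^{i-k}\binom ikU_k(w_1,\dots,w_k).$$
Then $|\psi_S|\le\sum_{i\le K}(2n)^i\le(3n)^K$.

Hoeffding's decomposition under $p$ reads $\phi(z)=\sum_{A\subseteq\{1,\dots,n\}}\phi_{|A|}(z_A)$. Here $\phi_0=\theta$, each $\phi_j$ with $j\ge1$ is symmetric and has mean zero in each argument, and $\sum_j\binom njE\phi_j^2\le1$.

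Let $V_j$ be the average of $\phi_j$ over the $j$-subsets of $S$. The $V_j$ are orthogonal and $EV_j^2=E\phi_j^2/\binom Mj$. Moreover,
$$\int U_k\,dp^{\otimes k}=\sum_j\binom{n-k}jV_j.$$
By Pascal's rule, the $i$th forward difference of $k\mapsto\binom{n-k}j$ at zero is $(-1)^i\binom{n-i}{j-i}$. Also $\binom ni\binom{n-i}{j-i}=\binom nj\binom ji$. Therefore
$$\int\psi_S\,dp^{\otimes K}=\sum_{j=0}^n\binom njV_j\sum_{i=0}^K(-1)^i\binom ji.$$

The inner sum equals one for $j=0$ and vanishes for $1\le j\le K$. For $j>K$ it has modulus at most $2^j$. Since $\binom nj/\binom Mj\le\kappa^{-j}$, the mean square error is at most
$$\sum_{K<j\le n}(4/\kappa)^j\binom njE\phi_j^2\le(4/\kappa)^{K+1}.\qquad∎$$

The next lemma is a spectral version of a reduction of Feldman and Ghazi (2017).

**Lemma 5.** *Let $\psi:\mathcal Z^K\to[-1,1]$ be symmetric and let $0<t\le1$. For $p\in\mathcal P_\Lambda$, at most $t^{-2}$ averages of tolerance $t^2$ determine $\int\psi\,dp^{\otimes K}$ to within $Kt(2\Lambda)^K$.*

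*Proof.* Define $A:L^2(\nu)\to L^2(\nu^{K-1})$ by $Ag(w)=\int\psi(z,w)g(z)\,d\nu(z)$. The operator $A^*A$ has trace at most one. Let $(\sigma_i,u_i)$ be its eigenpairs with $\sigma_i\ge t^2$. There are at most $t^{-2}$ of them.

The function $\sqrt{\sigma_i}\,u_i$ is the image under $A^*$ of the unit vector $Au_i/\sqrt{\sigma_i}$, so it is bounded by one. Request its average, call the answer $y_i$, and put $\tilde p=\sum_iy_iu_i/\sqrt{\sigma_i}$.

Each coefficient of $\tilde p$ is within $t$ of $\langle p,u_i\rangle$, so $\|\tilde p\|\le\Lambda+1\le2\Lambda$. Separating the retained and discarded eigenvalues gives
$$\|A(p-\tilde p)\|^2\le t^{-2}t^4+t^2\Lambda^2\le(2t\Lambda)^2.$$
Return $\langle\psi,\tilde p^{\otimes K}\rangle$. By the symmetry of $\psi$, replacing one factor $\tilde p$ by $p$ changes this by at most $\|A(p-\tilde p)\|(2\Lambda)^{K-1}$. Sum over the $K$ factors. ∎

*Proof of Proposition 3.* Let the $l$th query have mean $\theta_l$. Construct $\psi_S$ by Lemma 4, using the same $S$ for all queries, and put $\hat\theta_l=\int\psi_S\,dp^{\otimes K}$.

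Apply Lemma 5 to $\psi_S/(3n)^K$ with $t=\zeta/(K(6n\Lambda)^K)$. This gives $\tilde\theta_l$ with $|\tilde\theta_l-\hat\theta_l|\le\zeta$. Draw a fresh uniform $u_l\in[0,\tau]$, and answer with the point of $u_l+\tau\mathbb Z$ nearest to $\tilde\theta_l$. In total at most $Tt^{-2}\le Q$ averages are used, and $1/Q\le t^2$.

Compare this with the *ideal execution*, which uses the same coins and shifts but rounds $\theta_l$ itself. Its answers are within tolerance, and its queries are independent of $S$. Since $(4/\kappa)^{1/2}\le\kappa^{-1/4}$, Lemma 4 gives $E|\hat\theta_l-\theta_l|\le\zeta$ for each ideal query.

If the two executions first differ at step $l$, then a rounding boundary lies within $|\hat\theta_l-\theta_l|+\zeta$ of $\theta_l$. Both $\theta_l$ and $\hat\theta_l$ here refer to the ideal query, so they are independent of $u_l$. This event therefore has probability at most $4\zeta/\tau=\beta/T$. A union bound finishes the proof. ∎

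### A.4 Proofs of Theorems 1 and 2 and Corollary 1

*Proof of Theorem 1.* Use $n$ records as $D_0$ and draw the seed. Condition on both. Apply Proposition 2 to the tests (1), with failure probability $\beta/3$ and
$$\gamma=\frac{\beta^2}{36mn^2e^{3\varepsilon}}.$$
Since $c_\varepsilon\le e^{3\varepsilon}/2$, Proposition 1 shows that $\Delta(p,q)\le\gamma$ implies
$$\mathrm{TV}(\Pi_p,\Pi_q)^2\le\beta^2/18+64mn^2\delta\le\beta^2/9.$$

Implement the queries by Proposition 3, with failure probability $\beta/3$ and the remaining $\kappa n$ records. Then run the scheme on records drawn from the returned $q$. The three errors add up to at most $\beta$.

Finally, $T$, $1/\tau$ and $1/\zeta$ are at most $W^C$. So $K\le1+C\log W/\log\kappa$ and $Q\le W^{CK}$, which proves (3). ∎

*Proof of Theorem 2.* To answer an $n$-wise query $\phi$, let fresh machines each post a random sign with mean $\tanh(\varepsilon'/2)\phi(D_j)$. The probability of either sign changes by a factor of at most $e^{\varepsilon'}$ when $D_j$ is replaced. By Hoeffding's inequality, $C\log(T/\beta)/(\varepsilon'\tau)^2$ machines per query make all $T$ answers accurate with probability at least $1-\beta/3$.

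So Proposition 2 can be run as a one-bit $\varepsilon'$-private scheme, with its coins as the seed. Using this in place of Proposition 3 in the preceding proof gives (b).

For (a), define $r_q(X)$ as follows. Run the learner on $X$ and answer each of its queries $\phi_l$ by $\langle\phi_l,q\rangle$. Pad with zero functions to exactly $Q$ queries, and return one of them uniformly at random.

Apply Proposition 2 with $\gamma=\beta/(3Q^3)$ and failure probability $\beta/3$. The returned $q$ is independent of $D_0$. The global machine now runs the learner on $n-1$ of its own records, with answers computed from $q$. If $\Delta(p,q)\le\gamma$, then
$$\Pr\big[\,|\langle\phi_l,p-q\rangle|>1/Q\text{ for some }l\,\big]\le Q^2\sum_lE\langle\phi_l,p-q\rangle^2=Q^3\Delta(p,q)\le\beta/3.\qquad∎$$

*Proof of Corollary 1.* Replacing each output $y$ by a random sign with mean $y$ preserves both $f_\rho$ and privacy. An average of $\phi$ over the new records equals the average of
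$$\tfrac{1+y}2\phi(x,1)+\tfrac{1-y}2\phi(x,-1)$$
over the old ones. So both minimax risks are unchanged if we restrict to $y=\pm1$.

Let $\nu$ be the product of $\rho_X$ and the uniform law on $\{\pm1\}$. Then $p=1+yf_\rho(x)\in\mathcal P_2$. Estimators may be clipped to $[-1,1]$, so the loss is at most four. Apply Theorems 1 and 2(a). ∎

### A.5 Proof of Theorem 3

In this subsection constants may depend on $\alpha$. Put $L=\log N$ and $B=N\varepsilon^2\ge n$. For $J\ge1$, define
$$v(J)=\max\Big\{\frac1N,\ \min\Big\{\frac1n,\frac J{nB}\Big\}\Big\},\qquad \Gamma(J)=\min\big\{Jv(J),\ J^{-\alpha}\sqrt{v(J)},\ J^{-2\alpha}\big\}.$$

We first check that $\sup_J\Gamma(J)\asymp\Psi$. Since $\Gamma$ is increasing in $v$, the two entries of the maximum can be treated separately.

- With $v=1/N$, the supremum is the first term of $\Psi$, attained at $J=N^{1/(2+2\alpha)}$.
- With the other entry, $\Gamma(J)\le B^{-\alpha}n^{-1/2}$. Also $\Gamma(J)\le\min\{J^{1/2-\alpha}(nB)^{-1/2},J^{-2\alpha}\}\le(nB)^{-2\alpha/(1+2\alpha)}$. Because $B\ge n$, the smaller of these two bounds is attained at $J=\min\{B,(nB)^{1/(1+2\alpha)}\}$.

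Rounding $J$ to an integer changes only constants.

**Upper bound.** Group the coefficients into levels $[J,2J)$, where $J\le N^{1/(2\alpha)}$ is a power of two. The remaining coefficients have total square at most $1/N$.

For levels $J\le B$, each machine releases the numbers $n^{-1}\sum_{(x,y)\in D_j}ye_k(x)$, each with independent Gaussian noise of variance $CJL^2/(n\varepsilon)^2$, rounded to multiples of $1/N$. After scaling level $J$ by $J^{-1/2}$, changing one record moves the noiseless vector by at most $C\sqrt L/n$ in Euclidean norm.

Adding Gaussian noise whose standard deviation is $C\varepsilon^{-1}\sqrt{\log(1/\delta)}$ times this sensitivity is $(\varepsilon,\delta)$-private (Dwork and Roth, 2014, Theorem A.1). So the release is private. The global machine averages these numbers. For levels $J>B$ it uses the empirical coefficients of $D_0$.

Apart from rounding, each error at level $J$ is centered and sub-Gaussian with variance proxy $CL^2v(J)$. So with probability at least $1-1/N$, every error at every level $J$ is at most $t_J=CL^{3/2}\sqrt{v(J)}$.

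Set estimates of modulus at most $2t_J$ to zero, as in Donoho and Johnstone (1994). The error in $\theta_k$ is then at most $3\min\{|\theta_k|,t_J\}$. Level $J$ therefore contributes at most
$$9\min\{Jt_J^2,\ J^{-\alpha}t_J,\ J^{-2\alpha}\}\le CL^3\Gamma(J).$$
There are at most $CL$ levels. After clipping the estimator to $[-1,1]$, its risk is at most $CL^4\Psi$.

**Lower bound.** We use a sparse form of Assouad's argument, in the spirit of Acharya et al. (2023). Fix an integer $J\ge1$ and a small absolute constant $c_0$. Put
$$a=\min\Big\{\sqrt{c_0v(J)/L},\ \tfrac14(2J)^{-\alpha}\Big\},\qquad b=\min\Big\{J,\Big\lfloor\frac{(2J)^{-\alpha}}{4a}\Big\rfloor\Big\},\qquad G=\lfloor J/b\rfloor.$$
Then $b\ge1$, $bG\ge J/2$ and $ba^2\ge c\,\Gamma(J)/L$.

Choose $b$ disjoint groups of $G$ indices in $[J,2J)$. Independently, each group is *off* with probability $1/2$. Otherwise it contributes $ae_k$ for a uniformly chosen index $k$ in the group. The resulting $f$ belongs to $\mathcal B_\alpha$ and satisfies $|f|\le1/2$.

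Take $y=\pm1$, and let $\mathbb P_f$ be the joint law of the seed, $D_0$ and $\Pi$. Define
$$h=\max_f\frac1{bG}\sum_{k\text{ in an off group of }f}H^2(\mathbb P_{f+ae_k},\mathbb P_f).$$

Consider a group that is off in $f$ and an index $k$ in it. The expected squared errors on that group's coefficients under $f$ and under $f+ae_k$ add up to at least $\frac{a^2}2\big(1-H(\mathbb P_{f+ae_k},\mathbb P_f)\big)$. Now average over the group, over $k$, and over the states of the other groups. The average of $H^2$ is at most $2h$, because each group is off with probability $1/2$. So the Bayes risk is at least
$$\tfrac14ba^2\big(1-\sqrt{2h}\big).$$
It suffices to show that $h\le1/8$.

With $\nu$ as in the proof of Corollary 1, let $q=1+yf$ and $p_k=q+aye_k$. Both are at least $1/2$, so $H^2(p_k,q)\le a^2/2$. If $v(J)=1/N$, data processing gives $h\le(N+n)a^2/2\le c_0$, and we are done.

Otherwise $na^2\le c_0/L$ and $nBa^2/J\le c_0$. Change the law of $D_0$ first, and then apply Proposition 1 with $c_\varepsilon\le5\varepsilon^2$. This gives
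$$H^2(\mathbb P_{f+ae_k},\mathbb P_f)\le na^2+8mn^2\Big(5\varepsilon^2a^2\,E_{X\sim p_k}\langle r_q(X),ye_k\rangle^2+16N^{-3}\Big).\tag{5}$$
Here the expectation also covers the seed and $D_0\sim q^{\otimes n}$. The rule that generates $r_q$ from $X$ does not depend on $k$.

We next replace $X\sim p_k$ by $X\sim q$. The log-likelihood ratio is at most $\sum_i((p_k-q)/q)(X_i)$. Each term has modulus at most $2\sqrt2a$, and its mean under $p_k$ is at most $2a^2$. By Hoeffding's inequality, for small $c_0$ the sum exceeds one with probability at most $\exp(-1/(64na^2))\le N^{-2}$. Since $\langle r_q(X),ye_k\rangle^2\le1$,
$$E_{X\sim p_k}\langle r_q(X),ye_k\rangle^2\le e\,E_{X\sim q}\langle r_q(X),ye_k\rangle^2+N^{-2}.$$

The functions $ye_k$ are orthonormal in $L^2(\nu)$, so $\sum_k\langle r_q(X),ye_k\rangle^2\le1$. Summing (5) over $k$ and dividing by $bG\ge J/2$ yields
$$h\le C\Big(na^2+\frac{nBa^2}J+\frac1N\Big)\le\frac18$$
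for small $c_0$ and large $N$.

Thus $\mathcal R(m,n,\varepsilon,N^{-3})\ge c\,\Gamma(J)/L$ for every $J$. Taking the supremum over $J$ completes the proof. ∎
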